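# With Auxiliary Letters and Exact Real Weights, Two Tanh Hidden Units Express Every Language

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A finite grammar accounts for infinitely many sentences, and a neural model of language has to do the same with finitely many units. Sakurai and Shinozawa (2008) studied a very small model of this kind, the simple recurrent network (SRN) with two sigmoidal hidden units. Under their postulates, a recognizer of $\{a^nb^n\mid n>0\}$ must contract toward a point on the stable manifold of a saddle. They gave weights that do so, observed that the device counts up and down only once, and took their condition as a sign that more complicated languages would be hard to reach.

We determine how far the same architecture can go when sentences may contain *auxiliary letters*, which the network reads and which are then deleted. The network still takes one step per letter and has one affine output. It must classify every string, however malformed, with a margin independent of the length. The languages obtained with two tanh units are exactly the following.

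| | Any number of auxiliary letters per sentence | Polynomially many |
|---|---|---|
| Arbitrary real weights | all languages | NP/poly |
| Polynomial-time computable weights | recursively enumerable languages | NP |

Adding hidden units does not enlarge any of these classes, whereas one unit cannot give even $\{ab,aabb,aaabbb\}$.

The result assumes exact arithmetic and exactly tuned weights. The auxiliary alphabet is finite but depends on the language. Its letters are supplied with the input, so the network checks them rather than producing them.

## 2. Linguistic productivity of small networks

### 2.1 Background

Rodriguez et al. (1999) analyzed the counting dynamics of trained two-unit SRNs. Universality has been proved for larger or less rigid systems. Siegelmann and Sontag (1995) use 886 saturated-linear units, and they relate real weights to advice in (Siegelmann & Sontag, 1994). Kilian and Siegelmann (1996) treat the standard sigmoid, with many units and exponential slowdown. Piecewise affine maps are universal in the plane (Koiran et al., 1994).

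The closest results concern the search for an accepted input. Chen et al. (2018) prove undecidability and NP-completeness for ReLU recurrent networks of unrestricted size. For iterated deep networks, Bournez et al. (2026) obtain Turing completeness at ReLU width 4, and NP-completeness of robust time-bounded reachability at width 6 for activations including tanh. We know of no earlier result of this kind for a single layer of two tanh units.

Several of our tools are borrowed:

- Checking computation histories by comparing strings is classical (Baker & Book, 1974).
- Korsky and Berwick (2019) shrink the state of a gated network to control nonlinear errors. Our estimate in Lemma 6 follows the method of Sternberg (1957).
- Rescaling a fold to a Hénon map is standard (Palis & Takens, 1993).
- Turaev (2003) approximates symplectic maps by compositions of Hénon-like maps, and Cai (2024) approximates maps by phrases over a finite vocabulary.
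- Shears are known to generate the jets of constant Jacobian (Anick, 1983; Andersén, 1990).

Here Taylor polynomials must be prescribed exactly, with one shared recurrent matrix, and the same two units must also reject malformed input.

### 2.2 Preliminaries

An SRN over a finite alphabet $\Gamma$ consists of maps
$$f_a(s)=\tanh(Ws+u_a)\qquad(a\in\Gamma),$$
an initial state $s_0$, and an affine output $h$. All these parameters are called weights. The sigmoid used by Sakurai and Shinozawa differs from tanh only by a rescaling. Weights are *polynomial-time computable* if each can be approximated within $2^{-n}$ in time polynomial in $n$. Norms are maximum norms.

**Definition 1.** An SRN *recognizes* $L'\subseteq\Gamma^*$ if, for some $\gamma>0$, its final output is at least $\gamma$ on $L'$ and at most $-\gamma$ on $\Gamma^*\setminus L'$. Let $\Sigma\subseteq\Gamma$, and let $\pi$ delete the letters outside $\Sigma$. The SRN then *expresses* $L=\pi(L')$. It does so with *polynomial overhead* if every $w\in L$ has a preimage in $L'$ of length polynomial in $|w|$.

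### 2.3 Necessary conditions

**Theorem 2.** Suppose an SRN with any number of hidden units expresses $L$.

1. If the overhead is polynomial, then $L\in\mathrm{NP/poly}$. If the weights are polynomial-time computable, then $L$ is recursively enumerable. If both hold, then $L\in\mathrm{NP}$.
2. If $L$ is $\{ab,aabb,aaabbb\}$ or $\{a^nb^n\mid n>0\}$, there are at least two hidden units.

*Proof.* Each update is Lipschitz in the state and the weights. Hence $O(n)$ bits of the weights suffice to compute the output on a string of length $n$ within $\gamma/2$, in polynomial time, as in (Siegelmann & Sontag, 1994). Thus $L'\in\mathrm{P/poly}$, and $L'\in\mathrm P$ for polynomial-time computable weights. Guessing a preimage gives Item 1.

For Item 2, suppose there is one unit. Choose accepted strings $v_iv_i'$ with $\pi(v_i)=a^i$ and $\pi(v_i')=b^i$ for $i=1,2,3$. Let $v_j$ lead to the median of the three states reached by $v_1,v_2,v_3$. The output after $v_j'$ is a monotone function of the state before it. So $v_iv_j'$ is also accepted for some $i\ne j$, a contradiction. □

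## 3. Construction of a recognizer

We first reduce computation to cancellation among the digits of one real number, using contracting polynomial maps of the plane. We then make phrases of an SRN agree with these maps to high order. Finally, a saddle reads the leading digit that survives.

### 3.1 Computation as cancellation

Let $M$ be a nondeterministic one-tape Turing machine whose halting runs output nonempty strings over $\{1,2\}$, and let $\alpha=\alpha_1\alpha_2\cdots$ be an infinite sequence over $\{1,2\}$. Write $L(M,\alpha)$ for the set of inputs in $\Sigma^*$ on which some run outputs a prefix of $\alpha$.

**Lemma 3.** There are a regular set $R$, an integer $m\ge2$, and homomorphisms $\pi_0$ into $\Sigma^*$, $g_2,g_3$ into $\{1,\dots,m\}^*$, and $g_4$ into $\{1,2\}^*$, each sending a letter to a letter or erasing it, with the following properties.

1. In every $v\in R$, $g_2$ erases exactly a proper suffix, $g_3$ erases exactly a proper prefix disjoint from that suffix, and $g_4$ erases nothing.
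2. $R$ has a finite automaton in which, for each $\sigma\in\Sigma$, all transitions with $\pi_0$-image $\sigma$ start in one state.
3. Call $v\in R$ *valid* if $g_2(v)=g_3(v)$ and $g_4(v)=\alpha_{|v|}\cdots\alpha_1$. Then $L(M,\alpha)=\{\pi_0(v)\mid v\text{ valid}\}$. A successful $t$-step run on $w$ gives a valid preimage of length $O((t+|w|)^2)$.

*Proof.* We may assume that the tape is one-way infinite, that every run has at least two steps, and that the first step changes only the state. We may also assume that $M$ halts on the first cell of its reversed output, which occupies the right end of the used tape, beyond the input.

Write configurations as strings beginning with #. A *block* has three tracks of equal length: a configuration, a successor configuration, and a string over $\{1,2\}$. Let $R$ consist of the sequences of at least two blocks, with letters tagged as belonging to the first, a middle, or the last block, such that:

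- the first track of the first block is an initial configuration, with at least one blank after the input;
- the second track of the last block is a halting configuration that ends with the reversed output, and this output agrees with the third track.

These conditions are regular. Let $g_2$ read the second track of all blocks but the last, and $g_3$ the first track of all blocks but the first. Let $g_4$ read the third track, and let $\pi_0$ read the input from the first block. Item 1 is then immediate. The input is read by loops at one state, which gives Item 2.

The equality $g_2(v)=g_3(v)$ says that the blocks form a run. The condition on $g_4$ then forces its output to be a prefix of $\alpha$. Conversely, a successful run gives a valid string when its configurations are padded to the length of the used tape. □

Put $B=100m$, and let $Q$ be an integer that is large in terms of $m$. An *instruction* has a displacement $(i,j)$ of positive integers and coefficients $c_1,\dots,c_4$. It acts by
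$$P(x,y)=\Big(Q^{-i}x,\ Q^{-j}\big(y+\textstyle\sum_{k=1}^4B^kc_kx^k\big)\Big).\tag{1}$$
When the displacements so far sum to $(I,J)$, we say that *head* $k$ is at position $J-kI$, and that the next instruction writes $c_k$ there. By induction, a sequence of instructions with total displacement $(I,J)$ acts by
$$(x,y)\mapsto\big(Q^{-I}x,\ Q^{-J}Z\big),\qquad Z=y+\sum_{k=1}^4B^kA_kx^k,\tag{2}$$
where $A_k$ is the sum of $c_kQ^{\text{position}}$ over all writes of head $k$.

Let $\mathcal A$ be a finite automaton with one instruction on each transition, whose runs have the following stages. Unmentioned coefficients and erased letters count as 0. An instruction with all coefficients 0 is *idle*.

1. Read some $v\in R$. Each letter has displacement $(1,5)$, and $c_2,c_3,c_4$ are its images under $g_2,g_3,g_4$.
2. Perform one instruction $(1,3)$ with $c_4=-\sum_{n\ge1}\alpha_nQ^{-n}$. Then perform any number of idle instructions $(1,2)$ and $(1,3)$.
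3. Read some $u\in\{1,\dots,m\}^+$. Each digit has displacement $(1,5)$, and $c_1=-c_3$ is the digit.
4. Perform any number of idle instructions $(2,1)$.
5. Read some $u'\in\{1,\dots,m\}^+$. Each digit has displacement $(1,5)$, and $-c_1=-c_2$ is the digit.
6. Enter the final state $q$ by one idle instruction $(1,1)$.

We regard the first instruction of Stage 2 as writing $-\alpha_n$ at position $|v|-n$ for every $n\ge1$. Each head then writes at most one positive and one negative digit at each position. So $A_k$ is a base-$Q$ expansion with integer *net digits* in $[-m,m]$. A complete run is *clean* if $A_1=A_2=A_3=0$ and the net digits of $A_4$ vanish at all nonnegative positions.

**Lemma 4.** A string $v\in R$ is read in Stage 1 of a clean run if and only if it is valid. In that case the run can be chosen with $O(|v|)$ instructions.

*Proof.* In a clean run, heads 3, 1 and 2 give $g_3(v)=u=u'=g_2(v)$, and head 4 gives the condition on $g_4$.

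Conversely, let $v$ be valid, with $|g_2(v)|=\ell$ and $|v|=\ell+\ell_0$. Then $\ell_0\le\ell$. The strings written by heads 2 and 3 begin at positions $0$ and $2\ell_0$. Take $u=u'=g_2(v)$.

In Stage 2 use $2\ell$ displacements $(1,2)$ and a total of $6\ell-3\ell_0$ displacements $(1,3)$. Head 3 is then at $2\ell_0$, and head 2 is at $9\ell$. Stage 3 cancels the string of head 3, advances head 1 by $4\ell$, and moves head 2 to $12\ell$. In Stage 4 use $4\ell$ instructions. These return heads 1 and 2 to the beginnings of their strings, which Stage 5 cancels. □

**Lemma 5.** Let $\nu\ge4$ be an integer. Suppose $x$ and $y$ equal $Q^{-\nu}$ and $\frac12Q^{-4\nu}$ up to relative errors of $10^{-3}$. For a clean run, $Q^{4\nu}Z\in[0.49,0.51]$. For any other complete run, $Q^{n}|Z|\in[10,B^5]$ for some integer $n$.

*Proof.* In a clean run $|A_4|\le m/(Q-1)$, which gives the first claim for large $Q$.

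For $k\le3$, the positive digits of head $k$ occupy consecutive terms of an arithmetic progression with difference $5-k\le4$, and so do its negative digits. The positive digits lie at nonnegative positions. If all net digits at positions $\ge-4$ vanish, the two progressions therefore coincide and $A_k=0$. Hence a nonzero $A_k$ has its leading digit at a position $\ge-4$.

For each nonzero $A_k$, let $n_k$ be its leading position minus $k\nu$. Then
$$\tfrac12B^kQ^{n_k}\le|B^kA_kx^k|\le2mB^kQ^{n_k}.$$
The term $y$ obeys the upper bound with $k=0$ and $n_0=-4\nu$. If the run is not clean, some $k\ge1$ has $n_k\ge-4\nu$. So the lexicographically largest pair $(n_k,k)$ has $k\ge1$. For $Q\ge B^4$, each of the other four terms of $Z$ has modulus at most $B^kQ^{n_k}/50$. The second claim follows with $n=-n_k$. □

**Lemma 6.** There is an $N\ge4$, depending only on the instructions of $\mathcal A$, with the following property. Replace the map $P$ of each transition by a smooth map $F(w)=P(w)+O(\|w\|^{N+1})$. Then there is a constant $C$ such that, for all sufficiently small $w_0$ and every sequence of transitions, the point $w_t=F_t\circ\dots\circ F_1(w_0)$ satisfies
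$$\|w_t\|\le2^{-t}\|w_0\|,\qquad w_t=P_t\circ\dots\circ P_1(\tilde w_t)\ \text{ with }\ \|\tilde w_t-w_0\|\le C\|w_0\|^{N+1}.$$

*Proof.* For large $Q$, the linear part of (1) has norm at most $1/4$. So every $P$ and $F$ at least halves norms near 0.

By (2), the inverse of a composition of $t$ instructions has degree at most 4 and coefficients at most exponential in $t$. It is therefore $\Omega^t$-Lipschitz on the unit ball, for a constant $\Omega$. Choose $N\ge4$ with $2^N\ge\Omega$. Applying the inverse of $P_{t+1}\circ\dots\circ P_1$ to $F_{t+1}(w_t)$ and to $P_{t+1}(w_t)$ gives
$$\|\tilde w_{t+1}-\tilde w_t\|\le\Omega^{t+1}C'\big(2^{-t}\|w_0\|\big)^{N+1}\le\Omega C'2^{-t}\|w_0\|^{N+1}.$$
Now sum over $t$. □

### 3.2 Symbols and terminology

Write the hidden state as $s=(\tanh(p+d),\tanh(p-d))$. The half-sum and half-difference of its coordinates are
$$X=\frac{\sinh2p}{\cosh2p+\cosh2d},\qquad Y=\frac{\sinh2d}{\cosh2p+\cosh2d}.\tag{3}$$
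Both are 1-Lipschitz in each of $p$ and $d$. For a large integer $K$, put $\kappa=K^{-2}$ and
$$W=\frac K2\begin{pmatrix}1&-1\\1&-1\end{pmatrix}+\frac1K\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$
A letter then acts by $p'=KY+\text{const}$ and $d'=2X/K+\text{const}$, with constants that we may choose freely.

An *anchor* is a pair $\theta=(T,\tau)$ with $|T|<1$ and $\tau\in\mathbb R$. We call $T$ its *address* and put $D=1-T^2$. The anchor defines coordinates $(\xi,\zeta)$ on the whole state space by
$$p=(\tau+\xi)/K,\qquad d=\operatorname{artanh}T+\zeta/K^2.$$
Let $s_\theta$ be the state at their origin, with values $X_\theta,Y_\theta$. The *letter from $\theta$ to $\theta'$* has bias $\operatorname{artanh}(s_{\theta'})-Ws_\theta$. From the coordinates of $\theta$ to those of $\theta'$, it acts by
$$H_{\theta,\kappa}(\xi,\zeta)=\big(K^2(Y-Y_\theta),\ 2K(X-X_\theta)\big),\tag{4}$$
which does not depend on $\theta'$. Since $Y$ is even and $X$ is odd in $p$, this map extends analytically to $\kappa=0$. Expanding (3) gives the Hénon map
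$$H_{\theta,0}(\xi,\zeta)=D\cdot\big(\zeta-2T\tau\xi-T\xi^2,\ 2\xi\big).\tag{5}$$

For a local diffeomorphism $F$ fixing 0, let $\lambda(F)=\log(\det F'/\det F'(0))$. Then
$$\lambda(F\circ G)=\lambda(F)\circ G+\lambda(G).\tag{6}$$
The Jacobian of (4) is a constant times $\operatorname{sech}^2(p+d)\operatorname{sech}^2(p-d)$. Therefore
$$\lambda(H_{\theta,\kappa})=\kappa\,\phi_\theta+O(\kappa^2),\qquad\phi_\theta=-4T\zeta-2D(2\tau\xi+\xi^2).\tag{7}$$

An *$N$-jet* is a Taylor expansion at 0 truncated after degree $N$. Let $\mathcal G$ be the Lie group of $N$-jets of local diffeomorphisms fixing 0 for which $\lambda$ vanishes through degree $N-1$. Let $V$ be the vector space of $(N-1)$-jets of functions vanishing at 0.

The limit maps (5) lie in $\mathcal G$, but the actual maps (4) do not. To control the difference, we use the Lie group $\hat{\mathcal G}=\mathcal G\times V$ with product
$$(F,\phi)(G,\psi)=(F\circ G,\ \phi\circ G+\psi),$$
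and we put $\hat H_\theta=(H_{\theta,0},\phi_\theta)$.

### 3.3 Phrases with prescribed jets

**Lemma 7.** Every element of $\hat{\mathcal G}$ is a product of elements $\hat H_\theta$ with $|T|<3/4$. No inverses are needed.

*Proof.* Let $\hat S$ be the semigroup of these products, and let $S$ be its projection to $\mathcal G$. Write $U[\omega]$ for the shear $(\xi,\zeta+\omega(\xi))$, and $E=(\zeta,2\xi)$ for the map (5) with $T=0$. Then
$$E\circ H_{\theta,0}=2D\cdot U[-2T\tau\xi-T\xi^2].\tag{8}$$

*Linear maps.* Taking $T=\pm1/\sqrt2$ puts $U[t\xi\pm\xi^2/\sqrt2]$, and hence $U[t\xi]$, in $S$ for every real $t$.

Next compose two maps (8) with $\tau=0$, first with address $T_1$ and then with $T_2=-T_1/(2D_1)$. The quadratic terms cancel, leaving the scalar $4D_1D_2$. As $T_1$ increases through $1/\sqrt2$, both $2D_1$ and $2D_2$ decrease through 1. So $S$ contains all scalars near 1, hence all positive scalars, and also $E^{-1}=E/2$.

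The linear shears and their conjugates by $E$ generate $SL_2(\mathbb R)$, and $\det E<0$. Thus the group $S^\times=S\cap S^{-1}$ contains $GL_2(\mathbb R)$. It also contains $U[\xi^2/\sqrt2]$.

*Higher degrees.* Suppose an element of $\mathcal G$ agrees with the identity below degree $k$, where $2\le k\le N$. Its part of degree $k$ is divergence-free, so it is the Hamiltonian vector field of a form of degree $k+1$. The forms arising in this way from $S^\times$ make up an additive group. By conjugation, this group is invariant under positive scalars and under $SL_2(\mathbb R)$. Binary forms of a given degree are an irreducible representation of $SL_2(\mathbb R)$, so the group is zero or contains all forms.

For $k=2$ it contains a nonzero multiple of $\xi^3$. For $k<N$, the commutator of elements with forms $\xi^3$ and $\xi^k\zeta$ has as its form the Poisson bracket $\pm3\xi^{k+2}$. By induction, all forms arise. Correcting one degree at a time gives $S=\mathcal G$.

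*The Jacobian term.* The set $V_0=\{\phi\mid(\mathrm{id},\phi)\in\hat S\}$ is closed under addition. Given $G\in\mathcal G$, choose elements of $\hat S$ above $G$ and above $(E\circ G)^{-1}$, and place $\hat H_{(0,\tau)}$ between them. By (7), the product is
$$(\mathrm{id},\ \psi-4\tau\,\xi\circ G),$$
where $\psi$ does not depend on $\tau$. So $V_0$ contains a full affine line in the direction $\xi\circ G$.

These directions include $l_1$ and $l_1+l_2^k$ for all independent linear forms $l_1,l_2$ and all $k\ge2$, so they span $V$. A finite sum of such lines is therefore all of $V$. Hence $V_0=V$ and $\hat S=\hat{\mathcal G}$. □

**Lemma 8.** Let $P_\kappa\in\mathcal G$ depend continuously on $\kappa\ge0$. Fix a finite list of anchors, called the *stem*, and a finite set of forbidden addresses. For all small $\kappa$, the stem can be continued by anchors $\theta_1(\kappa),\dots,\theta_n(\kappa)$ so that the composition of the maps (4) along the whole list has $N$-jet exactly $P_\kappa$. The number $n$ is independent of $\kappa$, and the new anchors are continuous in $\kappa$. At $\kappa=0$ their addresses are distinct, lie in $(-3/4,3/4)$, and are not forbidden.

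*Proof.* By Lemma 7, the images of the countably many maps $(\theta_1,\dots,\theta_n)\mapsto\hat H_{\theta_n}\cdots\hat H_{\theta_1}$ cover $\hat{\mathcal G}$. By Sard's theorem, the critical values of each map have measure zero. So one of the maps is a submersion at some point. Appending further anchors, we obtain a list whose product is the identity and at which the product map is a submersion.

Continue the stem by three copies of this list, and then by anchors that make the total product $(P_0,0)$. By the implicit function theorem, any small change of new anchors outside one copy can be compensated inside that copy. Any two anchors lie outside some copy, and being a submersion is an open condition. Finitely many small changes therefore make the new addresses distinct and not forbidden.

Let $F(\boldsymbol\theta,\kappa)$ be the jet of the actual composition, as a function of the new anchors. By (6) and (7), $\lambda(F)=\kappa\,\Phi(\boldsymbol\theta,\kappa)$ with $\Phi$ analytic, and at $\kappa=0$ the pair $(F,\Phi)$ is the product in $\hat{\mathcal G}$. Let $\mathrm{pr}$ be a smooth local retraction onto $\mathcal G$, defined on the jets near $P_0$. The implicit function theorem solves
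$$\mathrm{pr}(F)=P_\kappa,\qquad\Phi=0$$
for small $\kappa$. The second equation puts $F$ in $\mathcal G$, so the first says $F=P_\kappa$. □

### 3.4 Reading the leading digit at a saddle

Give the final state $q$ an anchor with $T=4/5$, and let $b$ be the letter from $q$ to $q$. For this address put $\rho=TD=36/125$ and $\beta=2D^2$. Choose $\tau$ by $-2\rho\tau=Q-\beta/Q$, so that $|\tau|<2Q$. In the coordinates
$$\eta=\rho\xi/Q,\qquad x=\rho D\zeta/Q^2,\qquad y=\eta+x,$$
the limit map (5) becomes
$$(x,y)\mapsto\Big(\frac\beta Q(y-x),\ Q\big(y-(y-x)^2\big)\Big).\tag{9}$$
The origin is a saddle with eigenvalues $Q$ and $-\beta/Q$.

For small $\kappa>0$, adjust $\tau$ continuously so that $Q$ remains an eigenvalue. This is possible because at $\kappa=0$ the equation is $Q^2+2\rho\tau Q-\beta=0$, which has a simple root in $\tau$. Adjust also the coefficient of $\zeta$ in $x$, so that $y=\eta+x$ remains a left eigenvector for $Q$.

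The map of $b$ in these coordinates converges to (9), with all derivatives, on compact sets. By the stable manifold theorem, it has a smooth local stable manifold $y=\psi_\kappa(x)$, on which orbits converge geometrically to 0. The invariance equation determines the Taylor coefficients of $\psi_\kappa$ recursively, with denominators $Q-\mu^j$, where $\mu$ is the stable eigenvalue. They are therefore continuous in $\kappa$.

Define the output by
$$h(s)=\frac{\rho K^2}{Q^2}(Y-Y_q)-\frac18.\tag{10}$$
It is affine in $s$. By (4), it equals $\eta'/Q-1/8$, where $\eta'$ is the value of $\eta$ after one more $b$.

**Lemma 9.** Let $Q$ be large in terms of $m$, let $0<\delta<1/100$, and let $K=Q^{3\cdot2^r}$ with $r$ large in terms of $Q$ and $\delta$. Start from $(x,\psi_\kappa(x)+e)$ with $x$ and $e$ sufficiently small. Suppose that for some integer $n$, the number $z=Q^ne$ satisfies
$$\text{(i) } z\in[0.49,0.51]\qquad\text{or}\qquad\text{(ii) } |z|\in[10,B^5].$$
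Under repeated $b$, the state satisfies $|Y-4/5|\le\delta$ up to some step, and $|Y|\le\delta$ at the next. Until then, the output after $b^j$ is at least $1/10$ if (i) holds and $j=n$, and at most $-1/10$ otherwise.

*Proof.* We write $o(1)$ for quantities made uniformly small by choosing $Q$ large and then $r$ large.

*Near the saddle.* Let $o_j$ be the orbit of $(x,\psi_\kappa(x))$. Smallness of $x$ and $e$ gives $\sum_j\|o_j\|\le1/Q$ and $n\ge1$. On the ball $\|w\|\le3B^5$, convergence to (9) shows that the first component of the map is 1-Lipschitz. It also shows that the derivative of the second component differs from $(0,Q)$ by at most $9Q\|w\|$.

Let $(\Delta x_j,\Delta y_j)$ be the difference between the actual orbit and $o_j$. It starts at $(0,e)$. Suppose $j<n$ and $|\Delta x_j|\le|\Delta y_j|\le2Q^j|e|$. Then
$$|\Delta x_{j+1}|\le|\Delta y_j|,\qquad\Delta y_{j+1}=Q\,\Delta y_j(1+\epsilon_j),\qquad|\epsilon_j|\le9\big(\|o_j\|+2Q^j|e|\big).$$
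These bounds on $|\epsilon_j|$ sum to $O(B^5/Q)$ over $j<n$, so the supposition persists by induction up to step $n$. It follows that $\eta_j=O(B^5)$ for $j\le n$, that $x_n=o(1)$, and that $y_n=z+o(1)$. One more step gives
$$\eta_{n+1}/Q=z(1-z)+o(1).$$
The output is thus $-1/8+o(1)$ for $j<n$, and $z(1-z)-1/8+o(1)$ for $j=n$, as required. For large $Q$, both cases also give
$$8Q^{1.9}\le|\xi_{n+1}|\le Q^{2.1},\qquad|\zeta_{n+1}|=O(B^5Q)\le|\xi_{n+1}|.$$

*Escape.* Suppose $8Q^{1.9}\le|\xi|\le K^{0.7}$ and $|\zeta|\le|\xi|$. Then $p=o(1)$ and $\tau/\xi=o(1)$. At $\zeta=0$, (3) gives $Y=4/5-\rho p^2(1+O(p^2))$. With the Lipschitz bounds on $X$ and $Y$, (4) yields
$$\xi'=-(\rho+o(1))\xi^2,\qquad|\zeta'|\le3|\xi|.$$
Hence $\xi^2/8\le-\xi'\le\xi^2$ and $|\zeta'|\le|\xi'|$. Since $\xi'<0$, the output is below $-1/8$.

As $Q^{2.1\cdot2^r}=K^{0.7}$, induction gives
$$8Q^{1.9\cdot2^i}\le|\xi_{n+1+i}|\le Q^{2.1\cdot2^i}\qquad(0\le i\le r+1).$$
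Up to step $n+1+r$ we have $|\xi|,|\zeta|\le K^{0.7}$, so $Y$ is within $\delta$ of $4/5$. At the next step $|\xi|\ge K^{5/4}$, so $|p|\ge K^{1/4}-1$, while $d$ is within $4/K$ of $\operatorname{artanh}(4/5)$. By (3), $|Y|\le\delta$. □

The special form of $K$ makes an escaping orbit jump over all other addresses. This prevents it from re-entering the computation.

### 3.5 The recognizer

**Theorem 10.** For every $M$ and $\alpha$, an SRN with two tanh hidden units expresses $L(M,\alpha)$. A successful $t$-step run on $w$ gives an accepted preimage of $w$ of length $O((t+|w|)^2)$. If $\alpha=111\cdots$, the weights can be chosen polynomial-time computable.

*Proof.* Fix $Q$ as above, and then $N$ from Lemma 6.

*The alphabet.* We build a directed graph whose vertices carry anchors and whose edges are the letters of $\Gamma$. Begin with the states of $\mathcal A$ and the loop $b$ at $q$. For each $\sigma\in\Sigma$, add a new vertex and an edge named $\sigma$ to it from the state given by Item 2 of Lemma 3. Give all these vertices except $q$ anchors $(T,0)$, with distinct nonzero rational $T\in(-3/4,3/4)$.

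Replace each transition of $\mathcal A$ by a path. Its stem is the source state, followed by the vertex of $\sigma$ if the transition has $\pi_0$-image $\sigma$. The path continues through new vertices given by Lemma 8 and ends at the target state. In each use of that lemma, forbid 0 and all addresses already used at $\kappa=0$.

The prescribed jet is that of the instruction (1), with $(\xi,\zeta)$ in the role of $(x,y)$. For a transition into $q$, follow the instruction by $U[\psi_\kappa]$ and by the linear change from the coordinates $(x,y)$ of Section 3.4 to $(\xi,\zeta)$. All these maps have constant Jacobian, so Lemma 8 applies.

*Malformed strings.* Choose $0<\delta<1/100$ so that 0 and the addresses at $\kappa=0$ are more than $3\delta$ apart. A state is *at* a vertex if $Y$ is within $\delta$ of that vertex's limiting address. It is *dead* if $|Y|\le\delta$. Take $K=Q^{3\cdot2^r}$ large enough for Lemmas 8 and 9, and so large that every $Y_\theta$ is less than $\delta/2$ from its limiting address.

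Suppose a letter with source $\theta$ is read in a state that is dead or at another vertex. Then $|Y-Y_\theta|\ge\delta$, so the next state has $|p|\ge K\delta-1$ and $|d|\le2$. For large $K$ it is dead, by (3). By (10), the output is at most $-1/8$ at dead states and at every vertex other than $q$.

*Paths of the graph.* In the coordinates of the initial vertex, take the initial state $(Q^{-\nu},\frac12Q^{-4\nu})$ with $\nu$ large. Apply Lemma 6 to the maps of the paths, undoing the two coordinate changes on a path into $q$.

There are finitely many paths, and each letter sends anchor to anchor. So for large $\nu$ the state is at the current vertex throughout any walk, up to its arrival at $q$. On arrival it is $(x,\psi_\kappa(x)+e)$, with $x$ and $e$ uniformly as small as we wish. By Lemma 6 and (2), $e=Q^{-J}Z$, where $Z$ is evaluated within $O(Q^{-5\nu})$ of the initial point. Lemmas 5 and 9 therefore apply.

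Lemma 9 leaves the state at $q$ or dead, so any later letter other than $b$ leads to a dead state. We have now covered every string in $\Gamma^*$. With margin $1/10$, the network accepts exactly the spellings of clean runs followed by $b^{J+4\nu}$. Since $J$ is at most five times the number of instructions, Lemmas 3 and 4 give the first two claims.

*Computability.* If $\alpha=111\cdots$, all instructions have rational coefficients. Every derivative of tanh is a polynomial in tanh. So the jet of (4) is polynomial in $s_\theta$, with rational coefficients.

The stem states $(T,-T)$ are rational. The eigenvalue condition at $q$ is a nontrivial rational equation in $\tanh(\tau/K)$. Hence $s_q$, the linear coordinate change and the jet of $\psi_\kappa$ are algebraic.

For fixed $K$, the required equalities of jets are thus polynomial equations in the remaining anchor states, with real algebraic coefficients. By Tarski's transfer principle, the real algebraic solutions of such a system are dense among its real solutions. Choose one close enough to retain the bounds used above. Then choose $\nu$, and replace the initial state by a sufficiently close rational one, as the tolerance in Lemma 5 permits.

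Now $W$, $s_0$ and $h$ are algebraic, and every bias is $\operatorname{artanh}(s_{\theta'})-Ws_\theta$ with algebraic $s_\theta,s_{\theta'}$. All these numbers are polynomial-time computable. □

**Theorem 11.** SRNs with two tanh hidden units and real weights express every language. With polynomial overhead they express exactly NP/poly. With polynomial-time computable weights they express exactly the recursively enumerable languages, and with both restrictions exactly NP. All four statements fail for one hidden unit.

*Proof.* Theorem 2 gives the upper bounds and the last sentence. For the rest we apply Theorem 10.

For an arbitrary language, let $\alpha$ be its characteristic sequence. The machine guesses a string long enough to contain the entry for its input, and outputs it if that entry says yes.

For NP/poly, let $\alpha$ be the concatenation of the advice strings, padded to prescribed polynomial lengths. The machine guesses a string extending through the advice for its input length, and outputs it if the nondeterministic verifier accepts with the guessed advice. This takes polynomial time.

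For recursively enumerable languages and for NP, let $\alpha=111\cdots$, and let an accepting run output 1. In all cases, unsuccessful runs do not halt. □

**Corollary 12.** There is a fixed SRN with two tanh hidden units and polynomial-time computable weights that recognizes a language whose set of prefixes is undecidable.

*Proof.* Apply the construction to an undecidable recursively enumerable language $L$. Given $w$, spell the path that reads the first block up to and including the first blank after $w$, with all third-track digits 1. This string can be completed to an accepted sentence if and only if $w\in L$. □

### 3.6 Discussion

The recognizer uses the geometry that Sakurai and Shinozawa identified. The first part of a sentence contracts the state toward the stable manifold of a saddle, and the closing run of $b$ expands the remaining distance. In their example, that distance records one integer. Here it records an unbounded string of digits, and its leading digit reveals whether any step of a computation was wrong.

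Corollary 12 also separates recognition from next-letter prediction, the task on which SRNs are usually trained. For the language in the corollary, no algorithm can list exactly the letters that may follow each prefix.

The construction gives no practical bound on the alphabet or the weights, and it does not tolerate noise. The output weights are large, so the margin is small when measured in state space, although it is independent of sentence length. We do not settle whether two units can maintain a reusable counter over the bare alphabet $\{a,b\}$.

## 4. Conclusion

With exact arithmetic and auxiliary letters, the hierarchy of tanh SRNs by number of hidden units collapses at two, and it does so with polynomial overhead. In this setting, any further limit on the productivity of a two-unit network has to come from its vocabulary, its precision, or the way it is trained.
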